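# Saddlepoint bounds and polynomial-time p-values for permutation tests of correlation with arbitrary data

Claude

*Autonomous unpublished manuscript*

## Abstract

Accuracy guarantees for saddlepoint approximations to resampling p-values usually require independent summands or regular data. We study the statistic $\sum_i a_i x_{\pi(i)}$ under a uniform permutation, with no condition on the real vectors $a$ and $x$. We prove that the saddlepoint (Chernoff) bound exceeds the exact p-value by a factor of at most $8n^2$, at every cutoff up to the maximum of the statistic. The order $n^2$ is optimal. The result extends to Monge score arrays, but the factor can be exponential for arrays of rank two.

Two consequences follow. An exponent defined by matrix scaling approximates the logarithm of the p-value with vanishing relative error whenever the p-value decays faster than every power of $n$. A randomized algorithm computes the p-value itself to relative error $\varepsilon$ in a number of arithmetic operations polynomial in $n$ and $1/\varepsilon$, although the degree is high. These results have versions for the conditional permutation test in a one-parameter exponential family, with a loss exponential in the product of the ranges of the natural parameters and the observations. For that test, we also prove that the pairwise sampler has relaxation time $O(n^5)$ with no such loss.

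**Keywords:** approximate counting, conditional permutation test, large deviations, Monge array, permutation test, saddlepoint approximation.

## 1 Introduction

### 1.1 Small permutation p-values in large-scale testing

Many tests of association compare an observed statistic with the permutation distribution of
$$S(\pi)=\sum_{i=1}^n a_i x_{\pi(i)}.$$
Examples include the correlation test of Pitman (1937), Spearman's test and linear rank tests. Permuting within strata gives an exact test of conditional independence given a discrete covariate. Plain Monte Carlo needs order $1/p$ permutations to resolve a p-value $p$, and large-scale testing is mainly concerned with very small $p$.

Niu, Ray Choudhury and Katsevich (2025) addressed this cost for resampling schemes with conditionally independent summands. They proved that the formula of Lugannani and Rice (1980) has vanishing relative error under tail and variance conditions, provided that the cutoff for the average tends to zero. They left permutation tests and non-vanishing cutoffs open.

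Their motivating data are sparse and heavily tied, which is where regularity conditions are least secure. We therefore ask how much of the saddlepoint method survives for permutation tests when nothing is assumed about the data or the cutoff. There are two obstacles. The moment generating function is a permanent, and the tilted statistic need not be close to normal.

### 1.2 Existing approaches

One strand of work is analytic. Robinson (1982) and Hu, Robinson and Wang (2012) give tail approximations for one- or two-sample permutation tests. For the general statistic of Hoeffding (1951), normal tail approximations hold in restricted ranges under moment conditions (Frolov, 2022). Logarithmic asymptotics are known when the scores converge to a limiting function (Woodworth, 1970; Mukherjee, 2016). The revised version of the paper of Niu et al. gives finite-sample bounds, again for independent summands.

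A second strand gives algorithms with worst-case guarantees. Exact computation is #P-hard even for the sign-flipping test, which amounts to counting knapsack solutions. Relative approximation is possible in polynomial time for that problem (Gopalan et al., 2011) and for independent sums (Li and Shi, 2014). Much faster knapsack algorithms are now known (Feng and Jin, 2025), including some based on exponential tilting (Chen et al., 2026). The underlying dynamic programs can also track a sample size, as a two-sample test requires. For general $a$ and $x$, however, they would have to record which observations have been used, giving exponentially many states.

A third strand accelerates Monte Carlo, for example by Fourier transforms (Droz, 2018) or multilevel splitting (Golikov et al., 2026). Jerrum, Sinclair and Vigoda (2004) showed how to approximate any nonnegative permanent, and hence the moment generating function. This alone does not approximate a tail probability, as Proposition 1 illustrates. We know of no earlier polynomial-time relative approximation of the correlation test p-value for arbitrary data.

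### 1.3 Our contributions

1. **A sharp bound for all data.** For product scores, and more generally Monge scores, the saddlepoint bound is within a factor $8n^2$ of the permutation p-value (Theorem 1). The order cannot be improved, and no polynomial bound holds for scores of rank two (Proposition 1).

2. **A resampling-free exponent.** For the same scores and a single stratum, matrix scaling gives $\log(1/p)$ up to a factor $1+o(1)$ whenever $\log(1/p)/\log n\to\infty$ (Theorem 2).

3. **Polynomial-time p-values.** The pair-swap chain has relaxation time $O(n^5)$ for all Monge weights (Theorem 3). With Theorem 1, this gives a randomized algorithm with relative error $\varepsilon$ that uses $n^8\varepsilon^{-2}$ operations, up to logarithmic factors (Theorem 4).

Theorems 1, 2 and 4 also cover the conditional permutation test in a one-parameter exponential family. There the bounds involve a factor $e^\Delta$ defined below, and the conclusion of item 2 requires bounded $\Delta$. We do not obtain a closed formula with vanishing relative error for $p$ itself.

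**Paper outline.** Section 2 states the analytic results. Section 3 describes the algorithm, and Section 4 gives its guarantees. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 The saddlepoint bound for permutation tests

Let $n\ge2$. Partition $\{1,\dots,n\}$ into one or more strata, and let $\Omega$ be the set of permutations preserving each stratum. For a real $n\times n$ array $G$, write $G(\pi)=\sum_iG_{i\pi(i)}$.

We call $G$ *Monge* if, in each stratum, the rows and the columns can be ordered so that
$$G_{ij}+G_{kl}\ \ge\ G_{il}+G_{kj}\qquad\text{whenever $i$ precedes $k$ and $j$ precedes $l$.}\tag{1}$$
Undoing an inversion then never decreases $G(\pi)$. In particular, the *sorted permutation*, which matches rows to columns in order, maximizes $G$. Every product array $a_ix_j$ is Monge.

We condition on the data throughout. Given a score array $A$ and a base array $\Theta$, define
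$$S(\pi)=A(\pi),\qquad \mathbb P_0(\pi)\propto e^{\Theta(\pi)}\ \text{ on }\Omega,\qquad p(t)=\mathbb P_0[S\ge t].$$
We work under either of two assumptions.

**Assumption 1** (Permutation test). $\Theta=0$ and $A$ is Monge. Set $\Delta=0$.

**Assumption 2** (Conditional permutation test). $\Theta_{ij}=\theta_ix_j$ and $A_{ij}=a_ix_j$ for some $\theta,a,x\in\mathbb R^n$. Set
$$\Delta=(\max_i\theta_i-\min_i\theta_i)(\max_jx_j-\min_jx_j).$$

In both cases, $\Theta+sA$ is Monge for every $s\ge0$. Under Assumption 2, the row order may depend on $s$.

### 2.1 Accuracy of the saddlepoint bound

Define the cumulant generating function, the tilted law and the saddlepoint bound by
$$K(s)=\log\mathbb E_0e^{sS},\qquad \mathbb P_s(\pi)=e^{sS(\pi)-K(s)}\mathbb P_0(\pi),\qquad B(t)=\inf_{s\ge0}e^{K(s)-st}.$$
When $K'(s)=t$ has a positive solution, $B(t)=e^{-r^2/2}$, where $r$ is the signed root in the Lugannani–Rice formula. Markov's inequality gives $p(t)\le B(t)$. Our main theorem is a converse. Write $S_{\max}=\max_\Omega S$.

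**Theorem 1.** *Under Assumption 1 or 2, for every $t\le S_{\max}$,*
$$\frac{B(t)}{8n^2e^{\Delta}}\ \le\ p(t)\ \le\ B(t).$$

**Proposition 1.** *Let $n\ge8$ be even, with one stratum and $\Theta=0$.*

*(a) The supremum of $B(t)/p(t)$ over product arrays and attained values $t$ of $S$ is at least $(n-2)^2/8$.*

*(b) For some array of rank two and some attained value $t$, we have $B(t)/p(t)\ge2^{(n-2)/4}$.*

**Remark 1** (Generality). Theorem 1 allows arbitrary ties, sparsity and outliers. It needs no lower bound on the variance, and it covers p-values down to $1/n!$.

**Remark 2** (Idea of the proof). Tilt until the rejection region has probability $1/2$. Two independent tilted permutations then lie on opposite sides of the cutoff with probability $1/2$. We transform one into the other by small moves, while maintaining a companion permutation that stores the unused edges. The product of the two weights never falls below its initial value. At the move that crosses the cutoff, the current permutation and its companion determine the original pair up to $2n^2$ choices. This forces the rejection region to be large.

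### 2.2 A resampling-free exponent

Suppose there is one stratum. Every positive matrix can be made doubly stochastic by rescaling its rows and columns (Sinkhorn, 1964). Let $R$ be this scaling of $(e^{\Theta_{ij}})$, so that $R_{ij}=1/n$ under Assumption 1. Define
$$I(t)=\min\Big\{\sum_{i,j}D_{ij}\log\frac{D_{ij}}{R_{ij}}\ :\ D\text{ doubly stochastic},\ \sum_{i,j}A_{ij}D_{ij}\ge t\Big\}.$$
This convex program involves no permanent. For $\sum A_{ij}R_{ij}<t<S_{\max}$, its solution is the scaling $D(s)$ of $(e^{\Theta_{ij}+sA_{ij}})$ at the root of the saddlepoint equation $\sum A_{ij}D_{ij}(s)=t$.

**Theorem 2.** *Suppose that Assumption 1 or 2 holds with one stratum, and that $\nu=ne^{-\Delta}\ge15$. For every $t\le S_{\max}$,*
$$\Big(1-\frac2{\log\nu}\Big)I(t)-15e^\Delta\log n\ \le\ \log\frac1{p(t)}\ \le\ I(t)+\log(8n^2)+\Delta+15e^\Delta\log n.$$
*Under Assumption 1, the upper bound improves to $I(t)+\log(8n^2)$. In particular, $\log(1/p(t))/I(t)\to1$ along every such sequence of problems with $n\to\infty$, $\Delta$ bounded and $\log(1/p(t))/\log n\to\infty$.*

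**Remark 3** (The condition on $p$). The last condition cannot be dropped. For $a=x=(1,0,\dots,0)$ and $t=1/2$, we have $p(t)=1/n$. Taking $D_{11}=1/2$ and spreading the remaining mass symmetrically gives $I(t)\le\frac12\log n+O(1)$.

### 2.3 Connection to existing results

The exponent $I$ is a finite-sample form of the variational problems of Woodworth (1970) and Mukherjee (2016). Theorem 2 needs no limiting score function, and it applies when $\log(1/p)$ is of much smaller or larger order than $n$. Its upper bound on $p$ follows the entropy method of Radhakrishnan (1997), in the weighted form used by Anari and Rezaei (2019). Its lower bound on $p$ rests on Theorem 1.

Encoding a pair of matchings through a companion matching is due to Jerrum and Sinclair (1989). Dyer, Jerrum and Müller (2017) traversed the two arcs of an alternating cycle simultaneously, by a mountain-climbing argument. They used this to prove rapid mixing for the uniform law on perfect matchings of a monotone graph, a problem raised by Diaconis, Graham and Holmes (2001). Our paths use both ideas. We build them for arbitrary Monge weights, with one companion serving both ends of each move. That property gives the sharp order in Theorem 1.

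## 3 From the saddlepoint bound to the p-value

### 3.1 Background: the pair-swap chain

Let $Q(\pi)\propto e^{G(\pi)}$ on $\Omega$. One step of the *pair-swap chain* chooses two distinct rows uniformly. If they lie in different strata, the chain stays put. Otherwise, let $\pi'$ be the result of exchanging their values. The chain moves to $\pi'$ with probability $Q(\pi')/(Q(\pi)+Q(\pi'))$, which depends on only four entries of $G$.

### 3.2 The algorithm

Put
$$H=S_{\max}-S,\qquad h=S_{\max}-t,\qquad F(s)=-\log\mathbb E_0e^{-sH},\qquad \ell=n(\log n+\Delta).$$
For every $s\ge0$,
$$p(t)=e^{sh-F(s)}\ \mathbb E_s\big[e^{s(H-h)}\mathbf 1\{H\le h\}\big].\tag{2}$$
This is the usual identity behind tilted importance sampling (Siegmund, 1976). The infimum of the first factor is $B(t)$. Theorem 1 shows that, near this infimum, the second factor is large enough to estimate by simulation.

We may assume $h>0$. Indeed, sorting a permutation expresses $H$ as a nonnegative integer combination of the differences in (1), taken for $A$ at consecutive rows and columns. If all these differences vanish, then $p(t)=1$. Otherwise, $h=0$ can be replaced by half the smallest positive difference without changing $\{H\le h\}$.

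**Algorithm 1.** *Input:* $A$, $\Theta$, $h>0$ and $\varepsilon\in(0,1)$. Set
$$\eta=\varepsilon/8,\qquad J=\lceil20\ell/\eta^2\rceil,\qquad M=\lceil320n^2e^\Delta/\eta^2\rceil.$$

1. Perform $J$ independent runs, each starting at $s=0$. Within a run, repeatedly draw $\pi\sim\mathbb P_s$ and $\xi\sim\mathrm{Exp}(1)$, and replace $s$ by $s+\xi/H(\pi)$, with $\xi/0=\infty$. End the run when $s>\ell/h$. If more than $J(\ell+2)$ draws are needed in total, stop and output 1.
2. Let $\widehat F(s)$ be the number of points visited in $(0,s]$, divided by $J$.
3. Choose $\hat s\in[0,\ell/h]$ minimizing $sh-\widehat F(s)$. It suffices to check zero and the visited points.
4. Draw $\pi_1,\dots,\pi_M$ independently from $\mathbb P_{\hat s}$.

*Output:*
$$\hat p=e^{\hat sh-\widehat F(\hat s)}\,\frac1M\sum_{u=1}^Me^{\hat s(H(\pi_u)-h)}\mathbf 1\{H(\pi_u)\le h\}.$$

Steps 1 and 2 are the method of Huber and Schott (2014). Each draw from $\mathbb P_s$ is implemented by running the pair-swap chain from the sorted permutation for $\Theta+sA$, for the number of steps given in Appendix E.

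## 4 Theoretical guarantees

### 4.1 General theory: mixing, approximation and Type-I error

**Theorem 3.** *For every Monge array $G$, the pair-swap chain has spectral gap at least $1/(288n^5)$. After $k$ steps from the sorted permutation, its total variation distance from $Q$ is at most*
$$\tfrac12\sqrt{n!}\,\exp\{-k/(288n^5)\}.$$

In the next theorem, an operation is a real arithmetic operation, comparison, exponential, logarithm or uniform random draw. For product arrays, the orders in (1) are found by sorting. For other Monge arrays, we take them as part of the input.

**Theorem 4.** *Suppose that Assumption 1 or 2 holds, $t\le S_{\max}$ and $\varepsilon,\delta\in(0,1)$. The median $\hat p$ of $O(\log(2/\delta))$ independent runs of Algorithm 1 satisfies*
$$\mathbb P\big[\,|\hat p/p(t)-1|\le\varepsilon\,\big]\ge1-\delta.$$
*The number of operations is at most*
$$C\,n^8e^\Delta\varepsilon^{-2}\log^3(ne^\Delta/\varepsilon)\log(2/\delta)$$
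*for a universal constant $C$.*

A small adjustment makes the estimate a valid p-value at every level.

**Corollary 1.** *Under Assumption 1 or 2, apply Theorem 4 at $t=S(\pi_{\rm obs})$ with $\delta=\varepsilon e^{-\ell}$, and set*
$$p^+=(1+\varepsilon)\max\{\hat p/(1-\varepsilon),\,e^{-\ell}\}.$$
*If $\pi_{\rm obs}\sim\mathbb P_0$, then $\mathbb P[p^+\le\alpha]\le\alpha$ for all $\alpha\in[0,1]$. For every fixed $\pi_{\rm obs}$, with probability at least $1-\delta$,*
$$p(t)\le p^+\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,p(t).$$

### 4.2 Case studies

**Correlation and rank tests.** Pearson's statistic, Spearman's statistic and simple linear rank statistics have product scores, so $\Delta=0$. The scores $-|a_i-x_j|^q$ with $q\ge1$ are also Monge, which covers Spearman's footrule. A two-sided p-value is obtained by treating each tail separately, since reversing the column order shows that $-A$ is Monge.

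**Conditional independence with black-box residuals.** Suppose $X_i\mid Z_i$ follows a natural exponential family with parameter $\theta_i=\theta(Z_i)$, the model used by Niu et al. (2025). Under $X\perp\!\!\!\perp Y\mid Z$, condition on $Y$, $Z$ and the unordered values of $X$. The arrangement of these values then has law $\mathbb P_0$ as in Assumption 2. This is the conditional permutation test of Berrett et al. (2020).

Take $a_i=Y_i-\hat\mu(Z_i)$, for any regression fitted to $(Y,Z)$. Theorem 4 gives polynomial time whenever $\Delta=O(\log n)$, with a degree depending on the implied constant. This condition holds with probability tending to one if $\theta(Z)$ and $X$ are sub-Gaussian. Exact Type-I error control requires the true function $\theta$. The approximation guarantee holds for any supplied $\theta$.

**The pairwise sampler.** Berrett et al. update $\lfloor n/2\rfloor$ random disjoint pairs at once. These updates are commuting orthogonal projections in $L^2(Q)$, so the Dirichlet form of their product dominates that of each factor. Theorem 3 therefore bounds the spectral gap of their sampler too. This applies to any positive one-parameter family of densities with monotone likelihood ratio, for all data and all parameter values.

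## 5 Discussion

For permutation tests of correlation, the saddlepoint bound determines the p-value up to a factor of order $n^2$, without regularity assumptions. Simulation recovers the remaining factor in polynomial time. The proof uses the order structure of the scores where classical arguments use a central limit theorem.

Three questions remain. First, the operation count is far too large for routine use, and we report no numerical experiments. A sharper mixing bound would improve it directly. Second, we do not know whether the algorithm's dependence on $\Delta$ can be made polynomial. Third, Proposition 1(b) shows that a single tilt is insufficient for general score arrays, but it does not rule out other polynomial-time algorithms for them.

# Appendix

## A Paths with a shared companion

**Lemma 1.** *Let $G$ be Monge and $Q(\pi)\propto e^{G(\pi)}$. For each $(\sigma,\tau)\in\Omega^2$, one can choose distinct permutations $\sigma=\pi_0,\dots,\pi_N=\tau$ in $\Omega$, with $N\le n^2$, and companions $\omega_0,\dots,\omega_{N-1}\in\Omega$, such that the following hold.*

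*(a) The permutations $\pi_u$ and $\pi_{u+1}$ differ in two or three rows, all in one stratum.*

*(b) $Q(\sigma)Q(\tau)\le Q(\omega_u)\min\{Q(\pi_u),Q(\pi_{u+1})\}$.*

*(c) Any given pair occurs as $(\pi_u,\omega_u)$, for some $u$, for at most $2n^2$ choices of $(\sigma,\tau)$.*

*(d) Any given triple occurs as $(\pi_u,\pi_{u+1},\omega_u)$, for some $u$, for at most 36 choices of $(\sigma,\tau)$.*

*Proof.* Number the rows and columns consistently with the orders in (1). Identify a permutation with its edges $(i,\pi(i))$. The multigraph $\sigma+\tau$ consists of doubled edges and alternating cycles, each within one stratum. We first treat one cycle, with $m\ge2$ rows.

**Step 1: Cutting the cycle.** Let $r_0$ be its smallest row. Define $c_i=\sigma(r_i)$ and $r_{i+1}=\tau^{-1}(c_i)$, extended periodically to $i\in\mathbb Z$. The edges in cyclic order are
$$g_{2i}=(r_i,c_i)\in\sigma,\qquad g_{2i+1}=(r_{i+1},c_i)\in\tau.$$
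Let $r_q$, with $0<q<m$, be the largest row. Consider the grid
$$\Gamma=\{(k,l)\in\mathbb Z^2:\ 2q-2m\le k\le-1,\ \ 0\le l\le2q-1\}.$$
Here $g_k$ and $g_l$ range over the two arcs joining $r_0$ to $r_q$. In particular, $1\le l-k\le2m-1$.

For $(k,l)\in\Gamma$, define
$$\begin{aligned}
\pi(k,l)&=\{g_v:k<v<l,\ v\text{ odd}\}\cup\{g_v:l<v<k+2m,\ v\text{ even}\}\cup\{(\operatorname{row}g_k,\operatorname{col}g_l)\},\\
\omega(k,l)&=\{g_v:k<v<l,\ v\text{ even}\}\cup\{g_v:l<v<k+2m,\ v\text{ odd}\}\cup\{(\operatorname{row}g_l,\operatorname{col}g_k)\}.
\end{aligned}$$
Call the last edge in each line the *inserted edge*. With $i=\lceil k/2\rceil$ and $j=\lfloor l/2\rfloor$, we have $0\le j-i\le m-1$, and $\pi(k,l)$ is the map
$$r_i\mapsto c_j,\qquad r_v\mapsto c_{v-1}\ \ (i<v\le j),\qquad r_v\mapsto c_v\ \ (j<v<i+m).\tag{3}$$
It is therefore a perfect matching of the vertices of the cycle.

The multigraph $\pi(k,l)+\omega(k,l)$ is the cycle with the columns of $g_k$ and $g_l$ exchanged. It is 2-regular, so $\omega(k,l)$ is also a perfect matching. At the corner $(-1,0)$ the pair $(\pi,\omega)$ equals $(\sigma,\tau)$ on the cycle. At the opposite corner $(2q-2m,2q-1)$ it equals $(\tau,\sigma)$. Call these the initial and final corners.

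Say that $(k,l)$ is *good* if
$$\chi(k,l)=(\operatorname{row}g_k-\operatorname{row}g_l)(\operatorname{col}g_k-\operatorname{col}g_l)\le0.$$
At a good point, (1) shows that exchanging the two columns does not decrease the total $G$-weight. The initial and final corners are good because $\chi=0$ there.

**Step 2: A route through good points.** Color $(k,l)$ black if $\operatorname{row}g_k\le\operatorname{row}g_l$, and white otherwise. The sides $k=-1$ and $l=2q-1$ are black. The other two sides are white except at the initial and final corners. Hence the perimeter contains exactly two bichromatic unit segments, one at each of these corners.

Form a graph whose vertices are the unit squares, together with one extra vertex outside each of these two segments. Its edges are the bichromatic segments. Every square has even degree, and the two extra vertices have degree one, so a path joins them. We obtain a sequence of bichromatic segments from the initial corner to the final corner, with consecutive segments on a common square.

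Every bichromatic segment has a good endpoint. Indeed, a unit step changes either the row or the column of one of $g_k,g_l$. If the color changes, the step changes a row, so the column difference is the same at both endpoints. The row difference is nonpositive at one endpoint and positive at the other.

Choose a good endpoint of each segment, using the two corners for the first and last. This gives a sequence of good points in which consecutive points lie on a common unit square.

**Step 3: The effect of a move.** Call a unit step *active* if $k$ moves between $2i$ and $2i+1$, or if $l$ moves between $2j-1$ and $2j$. By (3), every other unit step leaves $\pi$ unchanged.

From the definitions, an active step leaves $\omega$ and its inserted edge $(r',c')$ unchanged. It changes $\pi$ by a transposition. For a step in $k$, the transposition acts on the inserted edge of $\pi$ and the edge of $\pi$ in column $c'$. For a step in $l$, it acts on the inserted edge of $\pi$ and the edge of $\pi$ in row $r'$.

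There are three cases for a diagonal move across a square.

- If neither direction is active, $\pi$ is unchanged.
- If both directions are active, $\omega$ is unchanged. The two transpositions involve the inserted edge and one further edge from each arc. Their composition is a 3-cycle on these three edges.
- If exactly one direction is active, then both rows or both columns of $g_k,g_l$ are constant on the square. Thus $\chi$ is a function of $k$ plus a function of $l$ there, and its sums over the two diagonals agree. Since both ends of our diagonal are good, so is one of the other corners. We insert that corner and make two unit steps.

After these insertions, every move that changes $\pi$ leaves $\omega$ fixed. It changes two or three edges of $\pi$. These include the inserted edge of $\pi$ and an edge meeting the inserted edge of $\omega$.

**Step 4: Assembling and decoding.** Process the cycles in order of their smallest rows. While one cycle is processed, set $(\pi,\omega)=(\tau,\sigma)$ on earlier cycles and $(\pi,\omega)=(\sigma,\tau)$ on later cycles. Put each doubled edge in both permutations. Discard moves that leave $\pi$ unchanged, and erase loops from the resulting path.

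By (3), a cycle with $m$ rows produces at most $m^2$ distinct permutations, so $N\le n^2$. Step 3 gives (a). Both ends of each move are good and have the same companion, which gives (b).

For (c), suppose we know $\pi$, $\omega$ and the rows $r,r'$ of their inserted edges. Exchanging the columns of these two edges recovers $\sigma+\tau$. The current cycle is the one through $r$. On every other cycle, the processing order tells us whether $\pi$ equals $\sigma$ or $\tau$. On the current cycle, there are two possibilities for $\sigma$. Since there are at most $n^2$ choices of $(r,r')$, (c) follows.

If the next permutation is also known, then $r$ is one of at most three changed rows. The inserted edge of $\omega$ meets one of at most three changed rows or three changed columns. This leaves at most $3\cdot6\cdot2=36$ choices, proving (d). ∎

## B Proofs of Theorem 1 and Proposition 1

### B.1 Proof of Theorem 1

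Only the lower bound needs proof. If $p(t)\ge1/2$, then $B(t)\le1\le2p(t)$. Otherwise, let $E=\{S\ge t\}$. The function $s\mapsto\mathbb P_s(E)$ is continuous, and it tends to one as $s\to\infty$ because $t\le S_{\max}$. Choose $s>0$ with $\mathbb P_s(E)=1/2$.

If $\pi$ and $\pi'$ differ in at most three rows, then
$$\mathbb P_0(\pi')\le e^\Delta\mathbb P_0(\pi).\tag{4}$$
This is immediate under Assumption 1. Under Assumption 2, the increments $x_{\pi'(i)}-x_{\pi(i)}$ sum to zero. Their positive parts sum to the range of the two or three values moved. Hence $\Theta(\pi')-\Theta(\pi)\le\Delta$.

Apply Lemma 1 with $G=\Theta+sA$. For each $\sigma\in E$ and $\tau\notin E$, choose $u$ with $\pi_u\in E$ and $\pi_{u+1}\notin E$. By part (b), inequality (4) and $S(\pi_{u+1})<t$,
$$\mathbb P_s(\sigma)\mathbb P_s(\tau)\le\mathbb P_s(\omega_u)\mathbb P_s(\pi_{u+1})\le e^{\Delta+st-K(s)}\,\mathbb P_s(\omega_u)\,\mathbb P_0(\pi_u).$$
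Sum over $(\sigma,\tau)\in E\times E^c$ and use part (c):
$$\frac14\le2n^2e^{\Delta+st-K(s)}\sum_{\omega\in\Omega}\mathbb P_s(\omega)\sum_{\pi\in E}\mathbb P_0(\pi)=2n^2e^{\Delta+st-K(s)}p(t).$$
Thus $B(t)\le e^{K(s)-st}\le8n^2e^\Delta p(t)$. ∎

### B.2 Proof of Proposition 1

Write $n=2k+2$ and $H=S_{\max}-S$.

**(a)** Let $0<h<1$. Let both $a$ and $x$ begin with $k$ zeros and $k$ ones. End $a$ with $(2,3)$, and end $x$ with $(2,2+h)$.

If a permutation does not map the last two rows onto the last two columns, undoing one inversion gains at least 1. For any other permutation, $H$ equals $j$ or $j+h$, where $j$ counts the rows of value one matched to columns of value zero.

Put $N_0=(k!)^2$. There are $N_0$ permutations with $H=0$, another $N_0$ with $H=h$, and no others with $H\le h$. At least $k^2N_0$ have $H=1$. At the attained cutoff $t=S_{\max}-h$, the inequality $1+z\ge z^h$ gives
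$$\frac{B(t)}{p(t)}\ge\frac12\inf_{s\ge0}e^{sh}(1+k^2e^{-s})\ge\frac{k^{2h}}2.$$
Let $h\uparrow1$.

**(b)** Assign a vector in $\mathbb R^2$ to each row and column, and let $A$ contain their inner products. For $j=1,\dots,k$, place two rows on the unit circle at angle $2\pi j/k$. Place two columns at angle $2\pi(j+\frac12)/k-\varphi$.

At $\varphi=0$, the optimal matchings are exactly those sending every row to an adjacent pair of columns. In such a matching, each pair of rows sends the same number $f\in\{0,1,2\}$ of rows backwards, because each pair of columns receives two rows. There are $2^k$ matchings with $f=0$ and $4^k$ with $f=1$. For small $\varphi>0$, these matchings have $H=fd$, where
$$d=k\{\cos(\pi/k-\varphi)-\cos(\pi/k+\varphi)\}>0.$$
By continuity, every other matching has $H>2d$ when $\varphi$ is small enough.

Now add rows $(b,0),(b,1)$ and columns $(b,0),(b,d/2)$. Failing to match the new rows to the new columns loses $b^2-O(b)$, which exceeds $d$ for large $b$. Exchanging the two new columns loses $d/2$. At the attained cutoff $t=S_{\max}-d/2$, the rejection region has $2\cdot2^k$ elements. Therefore
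$$\frac{B(t)}{p(t)}\ge\frac12\inf_{s\ge0}\big(e^{sd/2}+2^ke^{-sd/2}\big)\ge2^{k/2}.\qquad∎$$

## C Proof of Theorem 2

We use the theorem of Egorychev (1981) and Falikman (1981): every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$. Note that $n!/n^n\ge e^{-n}$. Write
$$\mathrm{KL}(D\|R)=\sum_{i,j}D_{ij}\log\frac{D_{ij}}{R_{ij}},\qquad W(E)=\sum_{\pi\in E}\prod_iR_{i\pi(i)}.$$
Then $\mathbb P_0(E)=W(E)/\operatorname{per}R$.

**An entropy bound.** Let $E$ be nonempty, draw $\pi\sim\mathbb P_0(\cdot\mid E)$, and put $D_{ij}=\mathbb P[\pi(i)=j]$. With $\operatorname{Ent}$ denoting Shannon entropy,
$$\log W(E)=\operatorname{Ent}(\pi)+\sum_{i,j}D_{ij}\log R_{ij}.$$

Reveal the rows in decreasing order of independent uniform variables $U_i$. Let $V_i$ be the sum of $D_{ij}$ over columns still available when row $i$ is revealed. Compare the conditional law of $\pi(i)$ with the law $D_{ij}/V_i$ on these columns. The chain rule and nonnegativity of relative entropy give
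$$\operatorname{Ent}(\pi)\le\sum_i\mathbb E\log\frac{V_i}{D_{i\pi(i)}}.$$

Given $\pi$ and $U_i=u$, the mean of $V_i$ is $y+u(1-y)$, where $y=D_{i\pi(i)}$. Also,
$$\int_0^1\log\{y+u(1-y)\}\,du=-1+g(y),\qquad g(y)=\frac{y\log(1/y)}{1-y},$$
with $g(0)=0$ and $g(1)=1$. Jensen's inequality yields
$$\log W(E)\le-\mathrm{KL}(D\|R)-n+\sum_{i,j}D_{ij}\,g(D_{ij}).\tag{5}$$

The integral shows that $g$ is increasing. The inequality between geometric and logarithmic means gives $g(y)\le\sqrt y$. We bound the last sum in (5) in two parts.

If $y\le e^2/\nu$, then, since $e^2/\nu\le1/2$, we have $g(y)\le15(\log n)/\nu$. As $\sum D_{ij}=n$, these entries contribute at most $15e^\Delta\log n$.

For the remaining entries, put
$$\psi_{ij}=D_{ij}\log(D_{ij}/R_{ij})-D_{ij}+R_{ij}\ge0,$$
so that $\sum_{i,j}\psi_{ij}=\mathrm{KL}(D\|R)$. Summing $R_{ij}R_{kl}\le e^\Delta R_{il}R_{kj}$ over $k$ and $l$ shows that $R_{ij}\le1/\nu$. Hence $\psi_{ij}\ge\frac12y\log(\nu y)$ when $y=D_{ij}>e^2/\nu$. The function $\sqrt y/\log(\nu y)$ increases on $[e^2/\nu,1]$, so
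$$y\,g(y)\le y^{3/2}\le\frac{y\log(\nu y)}{\log\nu}\le\frac{2\psi_{ij}}{\log\nu}.$$

Substituting both bounds in (5),
$$\log W(E)\le-\Big(1-\frac2{\log\nu}\Big)\mathrm{KL}(D\|R)-n+15e^\Delta\log n.\tag{6}$$

**Upper bound on $p(t)$.** For $E=\{S\ge t\}$, the matrix $D$ is feasible for $I(t)$. Combining (6) with $\operatorname{per}R\ge e^{-n}$ gives the first inequality of the theorem.

**Lower bound on $p(t)$.** Put $\rho=\log(n^n\operatorname{per}R/n!)$. Under Assumption 1, $\rho=0$. In general, (6) with $E=\Omega$ gives $\rho\le15e^\Delta\log n$.

Fix $s\ge0$, and write $R_{ij}e^{sA_{ij}}=e^{\lambda_i+\mu_j}R'_{ij}$ with $R'$ doubly stochastic. The permanent bound gives
$$K(s)\ge\sum_i\lambda_i+\sum_j\mu_j-\rho.$$
If $D$ attains $I(t)$, then
$$\sum_i\lambda_i+\sum_j\mu_j=s\sum_{i,j}A_{ij}D_{ij}-\mathrm{KL}(D\|R)+\mathrm{KL}(D\|R')\ge st-I(t).$$
Thus $B(t)\ge e^{-I(t)-\rho}$, and Theorem 1 gives the second inequality.

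Along a sequence as in the statement, the second inequality implies $I(t)/\log n\to\infty$. Dividing both inequalities by $I(t)$ proves the limit. ∎

## D Proof of Theorem 3

For $f:\Omega\to\mathbb R$, define
$$d(\pi,\pi')=\min\{Q(\pi),Q(\pi')\}\,(f(\pi)-f(\pi'))^2.$$
For $j=2,3$, let $T_j$ be the sum of $d(\pi,\pi')$ over ordered pairs differing in exactly $j$ rows. Apply Cauchy–Schwarz along the paths of Lemma 1, and then use parts (b) and (d):
$$\operatorname{Var}_Qf=\frac12\sum_{\sigma,\tau}Q(\sigma)Q(\tau)(f(\sigma)-f(\tau))^2\le18n^2(T_2+T_3).$$

Suppose $\pi$ and $\pi'$ differ in exactly three rows. Their patterns on these rows are elements of the symmetric group on three letters with the same parity. Every pattern of the opposite parity is one transposition from both. If the two patterns are odd, let $\zeta$ use the sorted pattern. If they are even, at least one has an inversion, and we let $\zeta$ undo it.

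In either case, (1) gives $Q(\zeta)\ge\min\{Q(\pi),Q(\pi')\}$. Therefore
$$d(\pi,\pi')\le2d(\pi,\zeta)+2d(\zeta,\pi').$$
Given $(\pi,\zeta)$, there are at most $2(n-2)$ possibilities for $\pi'$. The same count applies to $\pi$ given $(\zeta,\pi')$. Hence $T_3\le8(n-2)T_2$, and $\operatorname{Var}_Qf\le144n^3T_2$.

The Dirichlet form of the chain is a sum over ordered pairs differing in two rows:
$$\mathcal E(f)=\frac1{n(n-1)}\sum_{\pi,\pi'}\frac{Q(\pi)Q(\pi')}{Q(\pi)+Q(\pi')}(f(\pi)-f(\pi'))^2\ge\frac{T_2}{2n^2}.$$
Thus $\operatorname{Var}_Qf\le288n^5\mathcal E(f)$, which is the spectral gap bound.

The transition operator is an average of orthogonal projections, so its spectrum is nonnegative. The total variation distance after $k$ steps from $\pi$ is therefore at most $\frac12Q(\pi)^{-1/2}e^{-k/(288n^5)}$. The sorted permutation maximizes $Q$, so it has probability at least $1/n!$. ∎

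## E Proofs of Theorem 4 and Corollary 1

### E.1 Proof of Theorem 4

Any two elements of $\Omega$ are joined by at most $n-1$ transpositions within strata. By (4), every permutation has $\mathbb P_0$-probability at least $e^{-\ell}$. Consequently, $F$ is continuous and nondecreasing, with $F(0)=0$ and $F\le\ell$. Since $sh-F(s)>0$ for $s>\ell/h$,
$$B(t)=\min_{0\le s\le\ell/h}e^{sh-F(s)}.$$

Suppose first that all draws are exact. In Step 1, the probability that the point following $s$ exceeds $v\ge s$ is
$$\mathbb E_se^{-(v-s)H}=e^{-\{F(v)-F(s)\}}.$$
Each run therefore produces a Poisson process with mean function $F$. Kolmogorov's maximal inequality gives
$$\mathbb P\Big[\sup_{0\le s\le\ell/h}|\widehat F(s)-F(s)|>\eta\Big]\le\frac{\ell}{J\eta^2}\le\frac1{20}.$$

On the complementary event, Step 1 uses at most $J+J(\ell+\eta)\le J(\ell+2)$ draws. Moreover,
$$e^{\hat sh-F(\hat s)}\le e^{2\eta}B(t)\le2B(t).$$
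By (2) and Theorem 1, the summands in the output have conditional mean at least $1/(16n^2e^\Delta)$. They lie in $[0,1]$, so their variance is at most their mean. By Chebyshev's inequality, their average has relative error greater than $\eta$ with probability at most
$$\frac{16n^2e^\Delta}{M\eta^2}\le\frac1{20}.$$
When neither failure occurs,
$$1-\varepsilon\le e^{-\eta}(1-\eta)\le\hat p/p(t)\le e^\eta(1+\eta)\le1+\varepsilon.$$

The number of draws is at most
$$L=\lceil J(\ell+2)\rceil+M=O(n^2e^\Delta\varepsilon^{-2}\log^2n).$$
Implement each draw with
$$\big\lceil288n^5\{\tfrac12\log n!+\log(10L)\}\big\rceil=O\big(n^6\log(ne^\Delta/\varepsilon)\big)$$
steps of the chain. By Theorem 3, each draw is within total variation distance $1/(20L)$ of its target, uniformly in $s$. Coupling the draws in sequence, the implemented algorithm agrees with the exact one except with probability $1/20$.

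A run therefore succeeds with probability at least $17/20$. Hoeffding's inequality gives the claim for the median. Multiplying the numbers of runs, draws and steps gives the operation count, which also absorbs the cost of sorting. ∎

### E.2 Proof of Corollary 1

If $\pi_{\rm obs}\sim\mathbb P_0$, then $p=p(S(\pi_{\rm obs}))$ satisfies $\mathbb P[p\le u]\le u$ for all $u\in[0,1]$. If $\alpha<(1+\varepsilon)e^{-\ell}$, the event $\{p^+\le\alpha\}$ is empty. Otherwise, $\delta\le\varepsilon\alpha/(1+\varepsilon)$. Since $p^+\ge(1+\varepsilon)p$ whenever the algorithm succeeds,
$$\mathbb P[p^+\le\alpha]\le\frac{\alpha}{1+\varepsilon}+\delta\le\alpha.$$
The two-sided bound follows from Theorem 4 and $p\ge e^{-\ell}$. ∎
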